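# A short proof of strong convergence for a hybrid proximal method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Gárciga Otero and Svaiter for their inexact hybrid proximal–Bregman projection method. The operator is maximal monotone on a reflexive Banach space and has a zero. The regularizing function is uniformly totally convex, and its derivative is uniformly continuous on bounded sets. If, along some subsequence, the parameters $\lambda_k$ are bounded and the residuals divided by $\lambda_k$ tend to zero, then the whole sequence converges in norm to the Bregman projection of the starting point onto the set of zeroes. The proof rests on one separation argument and one weakly convergent subsequence. It quotes no theorem about monotone operators, and it dispenses with two hypotheses of the original result.

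## 1 Introduction

Convex minimization problems and monotone variational inequalities, including those posed in Sobolev spaces, can often be written as

$$\text{find } x\in B \text{ such that } 0\in T(x), \tag{1}$$

where $B$ is a reflexive real Banach space and $T:B\to\mathcal P(B^*)$ is maximal monotone. Given a differentiable convex function $f$ and $\lambda>0$, the proximal point method [16, 4] passes from $x$ to the solution $y$ of

$$0\in T(y)+\lambda[f'(y)-f'(x)]. \tag{2}$$

Its iterates may fail to converge in norm, even in Hilbert space [10]. Solodov and Svaiter [18] obtained strong convergence in Hilbert spaces by adding a projection onto two half-spaces, a device that goes back to Haugazeau [11]. Bregman versions in reflexive spaces were given by Bauschke and Combettes [2] and by Reich and Sabach [15], with exact resolvents or with error models different from the one below. Gárciga Otero and Svaiter [9] allowed both a relative error and an enlargement of $T$. Their main result is [9, Theorem 4.3].

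A proof of that theorem has to answer three questions.

1.) Why can the subproblem be solved? The answer in [9] uses Troyanski's renorming theorem, maximality of subdifferentials, Rockafellar's sum theorem, surjectivity of $T+\lambda J$ and a passage to the limit.

2.) Why do the inexact iterates approach the solution set? The answer in [9] uses demiclosedness of the enlargement and assumes that the enlargement parameters $\epsilon_k$ tend to zero.

3.) Why is the convergence strong? The usual route is to construct the projection onto the solution set, show that every weak cluster point equals it, and then upgrade weak convergence. See [9, 2, 15], and [7, Proposition 2.5] and [13, Theorem 3.1] for abstract forms.

We answer the first two questions with the Fitzpatrick function $\varphi$ of $T$. One separation solves the subproblem. The enlargement and the error test together become the chain of inequalities (14), whose outer terms do not contain $\epsilon_k$. For the third question, one weak cluster point is enough: it yields the projection, its uniqueness and norm convergence of the whole sequence at once.

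The result, Theorem 4.2, contains [9, Theorem 4.3]. It needs neither $\epsilon_k\to0$ nor the level-set hypothesis H1 of [9], and it imposes the conditions on parameters and residuals only along a subsequence.

Several ingredients are due to others. The function $\varphi$ comes from [8], and its link with enlargements from [5]. The separation argument adapts the method of Simons and Zălinescu [17] and Martínez-Legaz [14]; for earlier results on the solvability of (2), see [1, 4]. The properties of the half-spaces and the estimate (17) appear in [9]. The use of a single cluster point parallels a familiar argument for Fejér monotone sequences. Our contribution is the shorter route through these ideas. Everything beyond textbook convex and functional analysis is proved below.

## 2 Preliminaries

Throughout, $B\neq\{0\}$ is a reflexive real Banach space, $T$ is maximal monotone with graph $G(T)$, and $S=T^{-1}(0)$. The arrows $\to$ and $\rightharpoonup$ denote norm and weak convergence.

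The function $f:B\to\mathbb R$ is strictly convex, lower semicontinuous (hence continuous) and Gâteaux differentiable. Its *Bregman distance* is

$$D(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle\ge0. \tag{3}$$

Expanding the terms gives

$$D(y,x)=D(y,p)+D(p,x)+\langle f'(p)-f'(x),y-p\rangle, \tag{4}$$

and the case $y=x$ reads

$$\langle f'(p)-f'(x),p-x\rangle=D(p,x)+D(x,p)\ge0. \tag{5}$$

Put $\nu(x,t)=\inf\{D(y,x):\|y-x\|=t\}$. We keep the labels of [9] for the hypotheses on $f$.

**H2** (uniform total convexity): $\inf_{x\in E}\nu(x,t)>0$ for every $t>0$ and every nonempty bounded $E\subset B$.

**H3:** $f'$ is uniformly continuous on bounded sets.

Hypothesis H1 of [9], that each $D(x,\cdot)$ has bounded level sets, will not be used. The next lemma collects two known consequences of H2; see [6, 12].

**Lemma 2.1.** *Assume H2.*

*a) For every $x$ there is $\delta>0$ such that $D(y,x)\ge\delta(\|y-x\|-1)$ for all $y$.*

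*b) If $\{y^k\}$ is bounded and $D(y^k,x^k)\to0$, then $y^k-x^k\to0$.*

*Proof.* a) Take $\delta=\nu(x,1)$. We may suppose that $s=\|y-x\|\ge1$. Since $D(\cdot,x)$ is convex and vanishes at $x$, we have $\delta\le D(x+(y-x)/s,x)\le D(y,x)/s$.

b) Fix $t>0$. Whenever $\|y^k-x^k\|>t$, let $p^k$ be the point of the segment $[y^k,x^k]$ at distance $t$ from $y^k$. Then $y^k-p^k$ is a positive multiple of $p^k-x^k$, so (4) and (5) give

$$D(y^k,x^k)\ge D(y^k,p^k)\ge\nu(p^k,t).$$

The points $p^k$ lie in a bounded set. By H2, this can occur for only finitely many $k$. ∎

For $\epsilon\ge0$, the *enlargement* $T^\epsilon(x)$ consists of those $v\in B^*$ with $\langle v-u,x-w\rangle\ge-\epsilon$ for all $(w,u)\in G(T)$. The *Fitzpatrick function* of $T$ is

$$\begin{aligned}\varphi(x,v)&=\sup_{(w,u)\in G(T)}\big[\langle v,w\rangle+\langle u,x\rangle-\langle u,w\rangle\big]\\&=\langle v,x\rangle-\inf_{(w,u)\in G(T)}\langle v-u,x-w\rangle .\end{aligned} \tag{6}$$

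By the first expression, $\varphi$ is convex and weakly lower semicontinuous. The infimum in the second expression is zero on $G(T)$, by monotonicity, and negative off $G(T)$, by maximality. Hence

$$\varphi(x,v)\ge\langle v,x\rangle,\quad\text{with equality if and only if } v\in T(x), \tag{7}$$

$$v\in T^\epsilon(x)\iff\varphi(x,v)\le\langle v,x\rangle+\epsilon. \tag{8}$$

We use the Hahn–Banach theorem in the following standard form (see e.g. [3, Theorem 1.12]).

**Sandwich theorem.** *Let $X$ be a normed space and let $\varphi,\psi:X\to\mathbb R\cup\{+\infty\}$ be convex, with $\varphi+\psi\ge0$. If $\psi$ is bounded above near a point at which $\varphi$ is finite, then $-\psi\le a\le\varphi$ for some continuous affine function $a$.*

**Lemma 2.2.** *Assume H2 and $S\ne\emptyset$. Then (2) has a solution for every $x\in B$ and $\lambda>0$.*

*Proof.* Define

$$h=\lambda D(\cdot,x),\qquad h^*(u)=\sup_w[\langle u,w\rangle-h(w)],\qquad\psi(w,u)=h(w)+h^*(-u).$$

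Then $\psi(w,u)\ge-\langle u,w\rangle$, so $\varphi+\psi\ge0$ by (7). Lemma 2.1(a) gives $h^*(u)\le\lambda\delta(\|x\|+1)$ for $\|u\|\le\lambda\delta$. Thus, for $z\in S$, the function $\psi$ is bounded above near $(z,0)$, where $\varphi$ vanishes. By the sandwich theorem and reflexivity, there are $y\in B$, $v\in B^*$ and $c\in\mathbb R$ such that

$$-\psi(w,u)\le\langle v,w\rangle+\langle u,y\rangle-c\le\varphi(w,u)\qquad\text{for all }(w,u). \tag{9}$$

On $G(T)$ we have $\varphi(w,u)=\langle u,w\rangle$, so the right inequality and (6) give $\varphi(y,v)\le c$. In the left inequality take $u=-h'(y)$, for which $h^*(-u)=-\langle u,y\rangle-h(y)$. This gives $c+h(y)\le\langle v,w\rangle+h(w)$. Together with (7),

$$\langle v,y\rangle+h(y)\le\varphi(y,v)+h(y)\le\langle v,w\rangle+h(w)\qquad\text{for all }w.$$

So $y$ minimizes $v+h$, whence $0=v+h'(y)=v+\lambda[f'(y)-f'(x)]$. Taking $w=y$ shows that $\varphi(y,v)=\langle v,y\rangle$, that is, $v\in T(y)$. ∎

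## 3 The algorithm

The method of [9] is the following.

**Algorithm I.**

1. Pick $x^0\in B$.

2. At iteration $k$, select $\lambda_k>0$, and then $\epsilon_k\ge0$, $\tilde x^k\in B$ and $v^k\in B^*$ with

$$v^k\in T^{\epsilon_k}(\tilde x^k),\qquad e^k:=v^k+\lambda_k[f'(\tilde x^k)-f'(x^k)], \tag{10}$$

$$\langle e^k,\tilde x^k-x^k\rangle+\epsilon_k\le\lambda_kD(\tilde x^k,x^k). \tag{11}$$

3. Take as $x^{k+1}$ the minimizer of $D(\cdot,x^0)$ on $H_k\cap W_k$, where

$$H_k=\{y:\langle v^k,y-\tilde x^k\rangle\le\epsilon_k\}, \tag{12}$$

$$W_k=\{y:\langle f'(x^0)-f'(x^k),y-x^k\rangle\le0\}. \tag{13}$$

We first rewrite these conditions. Put

$$g=D(\cdot,x^0),\qquad c_k=\langle v^k,\tilde x^k\rangle+\epsilon_k.$$

By (5),

$$\langle e^k,\tilde x^k-x^k\rangle=\langle v^k,\tilde x^k-x^k\rangle+\lambda_kD(\tilde x^k,x^k)+\lambda_kD(x^k,\tilde x^k).$$

Substituting this in (11) and using (8), we see that Step 2 amounts to

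$$\varphi(\tilde x^k,v^k)\le c_k\le\langle v^k,x^k\rangle-\lambda_kD(x^k,\tilde x^k). \tag{14}$$

By the definition of $c_k$, and by (4) with $x=x^0$ and $p=x^k$, the sets of Step 3 are

$$H_k=\{y:\langle v^k,y\rangle\le c_k\},\qquad W_k=\{y:D(y,x^k)\le g(y)-g(x^k)\}. \tag{15}$$

We call the algorithm *well defined* if, whatever the earlier choices and whatever $\lambda_k>0$, Step 2 admits a choice, and every such choice determines a unique $x^{k+1}$.

**Proposition 3.1.** *Assume H2 and $S\neq\emptyset$. Then Algorithm I is well defined, Step 2 can always be carried out with $e^k=0$ and $\epsilon_k=0$, and $S\subset W_k$ for all $k$.*

*Proof.* Lemma 2.2 provides a choice with $e^k=0$ and $\epsilon_k=0$, and this choice satisfies (11). For any admissible choice and any $z\in S$, taking $(w,u)=(z,0)$ in (6) gives $\langle v^k,z\rangle\le\varphi(\tilde x^k,v^k)\le c_k$. Thus $S\subset H_k$.

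The function $g$ is continuous, strictly convex and, by Lemma 2.1(a), coercive. It therefore has a unique minimizer $x^{k+1}$ on the closed convex set $H_k\cap W_k$ whenever that set is nonempty. The optimality condition $\langle g'(x^{k+1}),y-x^{k+1}\rangle\ge0$ for $y\in H_k\cap W_k$ says that

$$H_k\cap W_k\subset W_{k+1}. \tag{16}$$

Since $W_0=B$, induction gives $\emptyset\ne S\subset H_k\cap W_k$ for every $k$. ∎

## 4 Convergence analysis

Our only requirement on the parameters and residuals is the following.

**(C)** There is an infinite set $K\subset\mathbb N$ along which $\lambda_k$ is bounded and $\lambda_k^{-1}e^k\to0$.

**Proposition 4.1.** *Assume H2 and H3, and let $\{x^k\}$ be an infinite sequence generated by Algorithm I for which (C) holds. Then $g(x^k)$ is nondecreasing. If its limit $\alpha$ is finite, there is $z\in S$ with $g(z)\le\alpha$.*

*Proof.* Since $x^{k+1}\in W_k$, (15) gives

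$$0\le D(x^{k+1},x^k)\le g(x^{k+1})-g(x^k),$$

which proves the first claim. Suppose that $\alpha<\infty$. Then $D(x^{k+1},x^k)\to0$, and Lemma 2.1 shows that $\{x^k\}$ is bounded and $x^{k+1}-x^k\to0$.

Since $x^{k+1}\in H_k$, (14) gives $D(x^k,\tilde x^k)\le\lambda_k^{-1}\langle v^k,x^k-x^{k+1}\rangle$. Hence, by (4) and the definition of $e^k$,

$$\begin{aligned}D(x^{k+1},\tilde x^k)&=D(x^{k+1},x^k)+D(x^k,\tilde x^k)+\langle f'(\tilde x^k)-f'(x^k),x^k-x^{k+1}\rangle\\&\le D(x^{k+1},x^k)+\langle\lambda_k^{-1}e^k,x^k-x^{k+1}\rangle .\end{aligned} \tag{17}$$

From here on, limits are taken along $K$. The right side of (17) tends to zero, so $x^{k+1}-\tilde x^k\to0$ by Lemma 2.1(b), and therefore $x^k-\tilde x^k\to0$. By H3 and (C),

$$v^k=\lambda_k\big[\lambda_k^{-1}e^k+f'(x^k)-f'(\tilde x^k)\big]\to0 .$$

After shrinking $K$, we may assume that $x^k\rightharpoonup z$, so that also $\tilde x^k\rightharpoonup z$. Weak lower semicontinuity gives $g(z)\le\alpha$ and, by (14),

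$$\varphi(z,0)\le\liminf\varphi(\tilde x^k,v^k)\le\lim\langle v^k,x^k\rangle=0.$$

By (7), $z\in S$. ∎

### 4.1 Strong convergence

**Theorem 4.2.** *Assume H2, H3 and $S\ne\emptyset$. Then Algorithm I is well defined, so it generates an infinite sequence $\{x^k\}$ from every $x^0\in B$. If (C) holds, then $D(\cdot,x^0)$ has a unique minimizer $\hat x$ on $S$, and*

$$x^k\to\hat x,\qquad D(x^k,x^0)\to D(\hat x,x^0)=\inf_{z\in S}D(z,x^0).$$

*In particular, these conclusions hold when $\lambda_k\le\bar\lambda$ for all $k$ and $(\lambda_k^{-1}e^k,\epsilon_k)\to0$, as assumed in [9, Theorem 4.3].*

*Proof.* By Proposition 3.1, the algorithm is well defined and $S\subset W_k$. By (15),

$$0\le D(z,x^k)\le g(z)-g(x^k)\qquad\text{for all }z\in S\text{ and all }k. \tag{18}$$

Hence $\alpha=\lim g(x^k)\le\inf_Sg<\infty$. Proposition 4.1 supplies a point of $S$ at which $g\le\alpha$, so $\alpha=\min_Sg$.

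Let $\hat x$ be any minimizer of $g$ on $S$. Then (18) gives $D(\hat x,x^k)\le\alpha-g(x^k)\to0$ along the whole sequence, and $x^k\to\hat x$ by Lemma 2.1(b). Since limits are unique, so is $\hat x$. ∎

**Remark 4.3.** Dropping H1 enlarges the class of admissible functions. On $B=\mathbb R$, the function $f(t)=\sqrt{1+t^2}$ satisfies H2 and H3, but $D(0,t)=1-(1+t^2)^{-1/2}$ is bounded, so H1 fails.

### 4.2 The case of no solutions

The same tools give the companion result [9, Theorem 4.5] without the auxiliary operator introduced there. This subsection is not needed for Theorem 4.2.

**Theorem 4.4.** *Assume H2 and H3, that $f'$ is surjective, and that $S=\emptyset$. Then Algorithm I is well defined. If (C) holds, then $D(x^k,x^0)\to\infty$ and $\|x^k\|\to\infty$.*

*Proof.* In Lemma 2.2, the assumption $S\ne\emptyset$ served only to find a point at which the sandwich theorem applies. Now $h'$ is surjective, so the lower semicontinuous convex function $h^*$ is finite everywhere, hence continuous. Any point of $G(T)$ will therefore do, and Step 2 can always be carried out.

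For Step 3, induction with (16) gives $H_0\cap\dots\cap H_k\subset H_k\cap W_k$, so it suffices to show that the former set is nonempty. If it were empty, Farkas' lemma would give $\mu_0,\dots,\mu_k\ge0$ with $\sum\mu_j=1$, $\sum\mu_jv^j=0$ and $\sum\mu_jc_j<0$. Then (7), convexity of $\varphi$ and (14) would yield the contradiction

$$0\le\varphi\Big(\sum\mu_j\tilde x^j,\,0\Big)\le\sum\mu_j\varphi(\tilde x^j,v^j)\le\sum\mu_jc_j<0.$$

Under (C), Proposition 4.1 and $S=\emptyset$ force $g(x^k)\to\infty$. By H3, $f'$ is bounded on every ball, and by (5) so is $g$. Hence $\|x^k\|\to\infty$. ∎
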